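# Simulating Hard Attention Without Knowing the Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Strobl, Chiang and Angluin showed that softmax transformers can approximate any average-hard attention transformer, using a temperature chosen according to the input length $n$. A decoder that generates text does not know $n$. We remove this dependence for all average-hard attention decoders. First, if the position embedding is bounded and the attention gap at position $i$ is $\Omega(i^{-\kappa})$, with $\kappa>0$, then inverse temperature $i^\kappa\log(i+2)$ at position $i$ suffices. This is the known bound with $n$ replaced by $i$. Second, for any gap, ordinary softmax at temperature $1$ suffices, with a position embedding that depends only on $i$. In both cases one fixed decoder works at all lengths. We also show that no such result can be obtained by changing the temperature alone.

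## 1 Introduction

Attention in a transformer is computed by the softmax function, which gives every visible position a positive weight. Many theoretical constructions instead use *average-hard attention* (Pérez et al., 2019), which divides all the weight equally among the highest-scoring positions. To transfer these constructions, one needs to simulate average-hard attention transformers (AHATs) by softmax transformers (SMATs). Hahn (2020) showed that, with bounded position embeddings (PEs) and a fixed temperature, a single input symbol has vanishing influence on other positions. So simulations allow some resource to grow.

Yang et al. (2026, §5) proved the general theorem in this area. Suppose that, on inputs of length $n$, the maximal attention scores of an AHAT exceed all other scores by a *gap* $\gamma(n)$, and its input vectors have entries bounded by $x_{\max}(n)$. Then softmax with inverse temperature

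$$\frac1{\tau(n)}\in O\left(\frac1{\gamma(n)}\log\frac{n\,x_{\max}(n)}{\gamma(n)}\right)$$

approximates it to any inverse polynomial accuracy. For gap $n^{-\kappa}$ and polynomial $x_{\max}$, this is $O(n^\kappa\log n)$.

In that theorem every position, including the first, uses a temperature determined by the final length. During generation, one must therefore bound the length in advance or repeatedly recompute earlier activations. Yang et al. (2026, §4) avoid this for decoders that evaluate past-time temporal logics, where intermediate results can be rounded to Boolean values. They do not do so for general AHATs.

Later work leaves the issue open:

- Svete et al. (2026) simulate logarithmic-precision AHATs exactly, with a separate softmax model for each length. They ask whether a single model can do this for all lengths, and suggest that some nonuniformity may be necessary.
- Brösamle and Eckstein (2026) convert particular hard-attention decoders to low-precision softmax decoders, given a bound on the context length.
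- Jiang et al. (2025) obtain Turing completeness with fixed softmax decoders by simulating counter machines directly, without converting AHATs.

We ask: *Can one softmax decoder follow a hard-attention decoder forever?* We show that it always can. The table compares the results.

| Result | Simulated model | Inverse temperature | PE of simulator | Needs $n$ |
|---|---|---|---|---|
| Yang et al. | AHAT, gap $\Omega(n^{-\kappa})$, polynomial PE | $O(n^\kappa\log n)$ | unchanged | yes |
| Yang et al. | any AHAT | $O(\gamma^{-1}\log(nx_{\max}/\gamma))$ | unchanged | yes |
| Theorem 12a | AHAT decoder, gap $\Omega(i^{-\kappa})$, bounded PE | $i^\kappa\log(i+2)$ | $O(1)$ | no |
| Theorem 12b | AHAT decoder, polynomial $1/\gamma$ and PE | $1$ | $\mathrm{poly}(i)$ | no |
| Theorem 12b | any AHAT decoder | $1$ | a function of $i$ | no |

The obstacle is that an error made at an early position is permanent. Later positions use ever sharper attention, which eventually turns this error into a wrongly broken tie. As a result, no temperature schedule works if the AHAT's parameters are kept (Proposition 11).

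Our simulator instead *replays* the beginning of the input at later positions, where more accuracy is available. This happens in spare coordinates and uses no extra tokens. The schedule is modeled on global rebuilding of data structures (Overmars, 1983). The technical work is to combine replayed and recent positions into one average-hard attention, and to suppress the inaccurate old positions, without raising the inverse temperature (Sections 3 and 4).

Section 6 applies the theorem to unbounded generation. It also shows that PEs of magnitude $2^{\mathrm{poly}(i)}$ suffice for rational AHAT decoders, and that nearly exponential growth is sometimes necessary.

## 2 Preliminaries

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, let $\mathbb I[\cdot]$ be the indicator function, and let $\sigma(z)=1/(1+e^{-z})$. Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm.

A *growth class* $\mathcal F$ is one of three sets of nondecreasing functions from positive integers to $[1,\infty)$: those bounded by a polynomial, those bounded by $2^{\mathrm{poly}(i)}$, or all of them. Each class is closed under sums, products, maxima and $F(i)\mapsto F(i^4)$. A function is *moderate* if its absolute value is bounded by a member of $\mathcal F$. A *tolerance* is a function $1/F$ with $F\in\mathcal F$. Thus tolerances are nonincreasing and at most $1$.

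### 2.2 Transformers

We use the model of Yang et al. (2026), with a finite alphabet, real arithmetic and no layer normalization.

**Decoders.** A *decoder* starts from $\mathbf h^{(0)}_i=\mathrm{WE}(w_i)+\mathrm{PE}(i)\in\mathbb R^d$, where the PE depends only on $i$. Each of its $L$ layers computes queries $\mathbf q_i$, keys $\mathbf k_i$ and values $\mathbf v_i$ as linear functions of $\mathbf h_i^{(\ell-1)}$, and then

$$\mathbf c_i=\mathbf h_i^{(\ell-1)}+\sum_{j\le i}\alpha_{ij}\mathbf v_j,\qquad \mathbf h_i^{(\ell)}=\mathbf c_i+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf c_i+\mathbf b_1)+\mathbf b_2 .$$

The second step is the feed-forward network (FFN). The output is $\mathbf y_i=\mathbf h_i^{(L)}$, which depends only on $w_1\cdots w_i$.

Let $x_{\max}(i)$ be the maximum of $1$ and the absolute values of the entries of $\mathbf h^{(0)}_j$, over all inputs and all $j\le i$. Attention takes convex combinations, so all activations at positions up to $i$ are $O(x_{\max}(i))$.

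**Weighting functions.** The scores are $s_{ij}=\mathbf q_i\cdot\mathbf k_j$, with the usual constant factor absorbed into the query. In an *AHAT decoder*, $\alpha_{i,*}$ is uniform on the positions $j\le i$ that maximize $s_{ij}$. In a *$\tau$-SMAT decoder*, $\alpha_{ij}$ is proportional to $\exp(s_{ij}/\tau(i))$, and we call $s_{ij}/\tau(i)$ the *logit*. An *SMAT decoder* has $\tau\equiv1$.

**Gap.** An AHAT decoder has *gap* $\gamma$ if, for every input, layer and position $i$, every nonmaximal score $s_{ij}$ is at least $\gamma(i)>0$ below the maximum. Every AHAT decoder has a gap, because there are finitely many prefixes of each length.

**Approximation.** A decoder *$\epsilon$-approximates* $T$ if, for every input and position $i$, its first $d$ output coordinates are within $\epsilon(i)$ of the output of $T$ in $\ell_1$ norm.

## 3 Basic Approximations

We treat two settings together. Write $\beta=1/\tau$.

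- **Setting (a).** Here $\beta(i)=i^\kappa\log(i+2)$ for a fixed real $\kappa>0$, and $\mathcal F$ is the polynomial class. *Admissible* means bounded.
- **Setting (b).** Here $\beta\equiv1$, and $\mathcal F$ is any growth class. *Admissible* means moderate.

In both settings $\beta\in\mathcal F$. A *simulator* is a $\tau$-SMAT decoder with an admissible PE.

### 3.1 Features

**Definition 1.** A *feature* is a real-valued function $f_i=f(w_1\cdots w_i)$. It is *positional* if it depends only on $i$. A feature $f$ is

- *exact* if it is an output coordinate of a simulator;
- *approximable* if, for every tolerance $\delta$, there is an exact $g$ with $|f-g|\le\delta$;
- *representable* if, for every tolerance $\delta$, there are an exact $g$ and $S\in\mathcal F$ with $|f-Sg|\le\delta$.

Inequalities between features are required at all positions of all inputs. For vectors, the three notions apply coordinatewise.

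Exact features are admissible, so representable features are moderate. Approximable features are representable.

**Lemma 2.**

1. Admissible positional features and indicators of the current symbol are exact. Exact features are closed under affine combinations and ReLU. If $\mathbf q,\mathbf k,v$ are exact, so is the output of attention with logits $\beta(i)\,\mathbf q_i\cdot\mathbf k_j$ and values $v_j$.
2. The product of an exact feature and a $\{0,1\}$-valued positional feature is exact.
3. A feature that agrees with an exact feature at all but finitely many positions is exact.
4. If $g$ is exact, so is $\sigma(\beta g)$.

*Proof.* See Appendix A.1. ∎

We use two consequences repeatedly. By part 2, we can replace the score and value of $j=1$ in an attention layer: zero out its key and value, and add coordinates for their replacements. By part 3, both approximability and representability are closed under limits. That is, $f$ has either property if, for every tolerance $\delta$, some feature with that property is within $\delta(i)$ of $f$ for all sufficiently large $i$.

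### 3.2 Nearly Tied Scores

The following variant of a bound of Edelman et al. (2022) allows inexact ties.

**Lemma 3.** Among $i$ logits, suppose that those in a nonempty set $A$ are within $\Delta\le\frac12$ of a number $\lambda$, and all others are at most $\lambda-\Gamma$. Then their softmax is within $4\Delta+4ie^{-\Gamma}$ of the uniform distribution on $A$ in $\ell_1$ norm.

*Proof.* The weight outside $A$ is at most $ie^{\Delta-\Gamma}\le2ie^{-\Gamma}$. Conditioning on $A$ moves the distribution by twice this weight. Each conditional probability is within a factor $e^{2\Delta}$ of $1/|A|$, and $e^{2\Delta}-1\le4\Delta$. ∎

### 3.3 Table Lookup

**Lemma 4.** Let $v$ and $g$ be exact. The following features are approximable:

1. $v_{r(i)}$, for any positional $r$ with $r(i)\in[i]$;
2. $\sigma(\beta g)\,v$;
3. $af$, for any approximable $f$ and positional $a$ with $0<a\le1$ and $1/a$ moderate.

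*Proof.* See Appendix A.2, which uses quadratic scores in the manner of Barceló et al. (2024) and Yang et al. (2026). ∎

### 3.4 Arithmetic

Products can be extracted from the Taylor expansion of a smooth nonlinearity (Lin et al., 2017). Here the nonlinearity is the softmax, whose expansion is also used by Ching et al. (2026).

**Lemma 5.** Moderate positional features are representable. Representable features are closed under affine combinations, ReLU and products.

The Taylor expansion produces very small numbers. To preserve the attention gap, we must restore them to their true size.

**Lemma 6.** Every admissible representable feature is approximable.

Finally, we need to divide by counts.

**Lemma 7.** Let $t$ be a feature with $t_i\in[i]$. Then $t$ is representable if and only if $1/t$ is.

*Proofs.* See Appendices A.3–A.5. ∎

## 4 Soft Attention, Windows and Replay

An approximation stored at position $j$ has an error that depends on $j$. If $j^4>i$, we can make this error small enough for use at position $i$, because growth classes are closed under $F(i)\mapsto F(i^4)$. We now arrange for position $i$ to find everything it needs at such positions.

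### 4.1 Blocks and Windows

For $m\ge0$, let $n_m=2^{2^m}$, and let *block* $B_m$ be $\{n_m,\dots,n_{m+1}-1\}$. Write $m(j)$ for the index of the block containing $j$, with $m(1)=-1$.

The *replay segment* $R_m$ consists of the last $n_m-1$ positions of $B_m$. Let $r$ map $R_m$ increasingly onto $[n_m-1]$, and put $r(j)=j$ outside the replay segments. Position $j$ will simulate both position $j$ and position $r(j)$ of the AHAT. For $j\in R_m$ we have $j\ge n_m^2-n_m+1>(n_m-1)^2$, so

$$r(j)\le\sqrt j\qquad(j\in R_m).\tag{1}$$

Define the tolerance $\pi(j)=(m(j)+3)^{-4}$. It decays more slowly than any negative power of $j$.

**Definition 8.** A *window* on a set $I$ of positions assigns to each $i\in I$ a nonempty set $W(i)\subseteq\{j\le i:j^4>i\}$. It must have a *penalty* $P(i,j)=\mathbf a_i\cdot\mathbf b_j$, where $\mathbf a,\mathbf b$ are bounded positional vectors, such that for $i\in I$,

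$$P(i,j)=0\quad(j\in W(i)),\qquad P(i,j)\ge\pi(j)\quad(j\in[i]\setminus W(i)).$$

**Lemma 9.** The following are windows:

$$\begin{aligned}
W_1(i)&=\{n_{m-1},\dots,i\}&&(i\in B_m,\ m\ge1),\\
W_2(i)&=R_{m-1}&&(i\in B_m,\ m\ge1),\\
W_3(i)&=R_m\cap[i]&&(i\in R_m,\ m\ge0).
\end{aligned}$$

*Proof.* Every $j$ in these sets satisfies $j^4\ge n_{m+1}>i$. For $\mu\ge0$, put

$$d_\mu(j)=\frac1{m(j)+2}-\frac1{\mu+2}.$$

This vanishes on $B_\mu$, is positive before $B_\mu$, and has absolute value at least $(m(j)+3)^{-2}$ outside $B_\mu$. Let $\chi(j)$ indicate that $j$ lies in no replay segment. The three penalties are

$$d_{m-1}(j)\,d_m(j),\qquad d_{m-1}(j)^2+\chi(j),\qquad d_m(j)^2+\chi(j).$$

Each is a linear combination of $1$, $(m(j)+2)^{-1}$, $(m(j)+2)^{-2}$ and $\chi(j)$, with bounded coefficients that depend only on $i$. ∎

### 4.2 Hard Attention over Windows

The next lemma computes average-hard attention over one or two windows, each with its own keys and values. The penalties tend to zero, so they cannot suppress arbitrary scores outside the windows. Condition (3) specifies what they can suppress.

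**Lemma 10.** Let $I$ be a set of positions, and let $\mathbf q$ be representable with $\|\mathbf q_i\|\le1$. For each of one or two *channels* $c$, let $\mathbf k^c,\mathbf v^c$ be admissible and representable, and let $W^c$ be a window on $I$. For $i\in I$, assume $\sum_c|W^c(i)|\le i$, and define

$$M_i=\max_c\max_{j\in W^c(i)}\mathbf q_i\cdot\mathbf k^c_j,\qquad A^c_i=\{j\in W^c(i):\mathbf q_i\cdot\mathbf k^c_j=M_i\}.$$

Suppose there is a tolerance $\bar\gamma$, with $\bar\gamma(i)\in\Omega(i^{-\kappa})$ in setting (a), such that for all $i\in I$ and all $c$,

$$\mathbf q_i\cdot\mathbf k^c_j\le M_i-\bar\gamma(i)\qquad(j\in W^c(i)\setminus A_i^c),\tag{2}$$

$$\mathbf q_i\cdot\mathbf k^c_j\le M_i+\pi(j)/2\qquad(j\in[i]\setminus W^c(i)).\tag{3}$$

Then the feature that equals

$$\frac{\sum_c\sum_{j\in A_i^c}\mathbf v^c_j}{\sum_c|A_i^c|}$$

on $I$, and zero elsewhere, is representable.

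*Proof.* Replacing $\bar\gamma$ by $\min(\bar\gamma,\pi/4)$, we may assume $\bar\gamma\le\pi/4$. Let $H\in\mathcal F$ bound the norms of the keys and values. Fix a tolerance $\delta\le\frac12$, and put

$$\Lambda(i)=\frac2{\bar\gamma(i)}\log\frac{3i}{\delta(i)},\qquad\delta'=\frac\delta\Lambda,\qquad\eta(j)=\frac{\delta'(j^4)}{4H(j)}.$$

Then $\Lambda\in\mathcal F$, both $\delta'$ and $\eta$ are tolerances, and $\delta'\le\bar\gamma/4$. Moreover, $\Lambda/\beta$ is admissible. In setting (a), this is where the bound on $\bar\gamma$ is used. Implied constants in the error bounds below do not depend on $\delta$.

**Step 1: Scores.** By Lemma 6, choose exact $\hat{\mathbf k}^c,\hat{\mathbf v}^c$ within $\eta$ of $\mathbf k^c,\mathbf v^c$. The feature $(\Lambda/\beta)\mathbf q$ is also admissible and representable. So we can choose $\hat{\mathbf q}$ within $\eta$ of $\mathbf q$ such that $(\Lambda/\beta)\hat{\mathbf q}$ is exact. By Lemma 5, $\hat{\mathbf q}$ is representable. For $j\le i$,

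$$|\hat{\mathbf q}_i\cdot\hat{\mathbf k}^c_j-\mathbf q_i\cdot\mathbf k^c_j|\le\eta(j)+2H(i)\eta(i)\le\tfrac14\delta'(j^4)+\tfrac12\delta'(i).$$

This error is at most $\delta'(i)$ inside the window, where $j^4>i$. For every $j\le i$, it is at most $\delta'(j)\le\pi(j)/4$.

Let $\mathbf a^c_i\cdot\mathbf b^c_j$ be the penalty of $W^c$, and define

$$\hat s^c_{ij}=\hat{\mathbf q}_i\cdot\hat{\mathbf k}^c_j-\mathbf a^c_i\cdot\mathbf b^c_j.$$

A simulator can use the logits $\Lambda(i)\hat s^c_{ij}$, since the required queries and keys are exact. For $i\in I$ we have

$$|\hat s^c_{ij}-M_i|\le\delta'(i)\quad(j\in A^c_i),\qquad\hat s^c_{ij}\le M_i-\bar\gamma(i)/2\quad(j\in[i]\setminus A^c_i).\tag{4}$$

Inside the window, this follows from the error bound and (2). Outside it, (3) gives

$$\hat s^c_{ij}\le M_i+\tfrac12\pi(j)+\tfrac14\pi(j)-\pi(j)\le M_i-\tfrac14\pi(i)\le M_i-\bar\gamma(i).$$

**Step 2: Maximum.** Attend with these logits and the values $(\hat{\mathbf k}^c_j,\mathbf b^c_j)$, obtaining exact outputs $(\bar{\mathbf k}^c_i,\bar{\mathbf b}^c_i)$. The weighted mean of the scores is

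$$E^c_i=\hat{\mathbf q}_i\cdot\bar{\mathbf k}^c_i-\mathbf a^c_i\cdot\bar{\mathbf b}^c_i,$$

which is representable by Lemma 5.

For $i\in I$, (4) gives $E^c_i\le M_i+\delta(i)$. If $A_i^c\ne\emptyset$, apply Lemma 3 with $\Delta=\delta$ and $\Gamma=\log(3i/\delta)$. The weights are within $6\delta$ of uniform on $A_i^c$, and all scores are $O(H)$, so $|E^c_i-M_i|=O(\delta H)$.

At least one $A_i^c$ is nonempty. Hence $\max_cE^c$ is within $O(\delta H)$ of $M$ on $I$. Since $\delta$ was arbitrary, $M$, extended by zero outside $I$, is representable. It is admissible because the keys are.

**Step 3: Count.** As with $\hat{\mathbf q}$, choose $\hat M$ within $\delta'$ of $M$ such that $(\Lambda/\beta)\hat M$ is exact. Position $1$ lies in no window. Replace its score by $\hat M_i$, so that it nearly ties with the maximizers. This adapts the selector-width construction of Weiss et al. (2021).

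By (4) and Lemma 3, the weights are now within $6\delta$ of uniform on $\{1\}\cup A_i^c$, even if $A_i^c$ is empty. With the values $\mathbb I[j=1]$ and $\mathbb I[j\ne1]\hat{\mathbf v}^c_j$, the outputs are within $O(\delta H)$ of

$$\frac1{1+|A_i^c|}\qquad\text{and}\qquad\frac{\sum_{j\in A_i^c}\mathbf v^c_j}{1+|A_i^c|}.$$

Thus both features are representable, if we take $A_i^c=\emptyset$ outside $I$.

**Step 4: Combine.** Since $1+|A_i^c|\in[i]$, Lemma 7 shows that $|A_i^c|$ is representable. By Lemma 5, so is $\sum_{j\in A_i^c}\mathbf v^c_j$. Apply Lemma 7 to $\sum_c|A_i^c|+\mathbb I[i\notin I]\in[i]$, and multiply the total sum of values by the resulting reciprocal. ∎

## 5 Average-Hard Attention

One might try to remove $n$ from the theorem of Yang et al. by using $\tau(i)$ in place of $\tau(n)$. This fails for every choice of $\tau$.

**Proposition 11.** There are a two-layer AHAT decoder with gap $1$ and no PE, and an infinite input, with the following property. One output coordinate equals $\frac12$ at every position $i\ge2$. If hard attention is replaced by softmax with any positive temperatures $\tau_1(i),\tau_2(i)$ in the two layers, that coordinate tends to $0$.

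*Proof.* Use the alphabet $\{\mathtt a,\mathtt b,\mathtt c\}$. The first layer has both scores and values equal to $\mathbb I[w_j=\mathtt a]$. Call its attention output $x_i$. The FFN computes $u_i=\mathrm{ReLU}(x_i-\mathbb I[w_i=\mathtt c])$. The second layer has scores $u_j$ and values $\mathbb I[w_j=\mathtt b]$.

Under hard attention, all scores are $0$ or $1$. On the input $\mathtt{abccc}\cdots$ we have $u=(1,1,0,0,\dots)$, so the output is $\frac12$ for $i\ge2$.

Under softmax, $u=(1,1-\xi,0,0,\dots)$, where $\xi\in(0,1)$ depends only on $\tau_1(2)$. With $b=1/\tau_2(i)$, the output at $i\ge3$ is

$$\frac{e^{(1-\xi)b}}{e^b+e^{(1-\xi)b}+i-2}\le\min\left(e^{-\xi b},\frac{e^{(1-\xi)b}}{i-2}\right)\le(i-2)^{-\xi}.$$

The last inequality takes the geometric mean with weights $1-\xi$ and $\xi$. ∎

So the network itself must change. Our main theorem shows that a fixed, larger network suffices.

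**Theorem 12.** Let $T$ be an AHAT decoder with gap $\gamma$, and let $\epsilon$ be a positive function.

**(a)** Suppose that $T$ has a bounded PE, that $\gamma(i)\in\Omega(i^{-\kappa})$ for a real $\kappa>0$, and that $\epsilon(i)\in\Omega(1/\mathrm{poly}(i))$. Then $T$ is $\epsilon$-approximated by a $\tau$-SMAT decoder with a bounded PE and

$$1/\tau(i)=i^\kappa\log(i+2).$$

**(b)** With no further assumptions, $T$ is $\epsilon$-approximated by an SMAT decoder. If $x_{\max}$, $1/\gamma$ and $1/\epsilon$ are bounded by $\mathrm{poly}(i)$, so is its PE. The same holds with $2^{\mathrm{poly}(i)}$ in place of $\mathrm{poly}(i)$.

*Proof.* Work in the corresponding setting of Section 3. For (b), use the smallest of the three growth classes in which $x_{\max}$, $1/\gamma$ and $1/\epsilon$ are moderate. By decreasing $\gamma$ and $\epsilon$, we may assume that both are tolerances, and in (a) that $\gamma$ is a constant multiple of $i^{-\kappa}$.

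All activations of $T$ are admissible. Choose $H\in\mathcal F$, constant in (a), such that $H(i)$ bounds the norms of all queries and keys of $T$ at positions up to $i$.

We prove by induction on $\ell$ that the two features

$$\mathbf h^{(\ell)}_i\qquad\text{and}\qquad\mathbf h^{(\ell)}_{r(i)}$$

are representable. For $\ell=0$, the PE terms are positional, $\mathrm{WE}(w_i)$ is exact, and $\mathrm{WE}(w_{r(i)})$ is approximable by Lemma 4.

For the inductive step, let $\mathbf q_t,\mathbf k_t,\mathbf v_t$ be the query, key and value at position $t$ in the next layer of $T$. Let $\mathbf o_t$ be its attention output. At position $j$, let channel 1 carry $(\mathbf k_j,\mathbf v_j)$, and let channel 2 carry $(\mathbf k_{r(j)},\mathbf v_{r(j)})$. Both channels are admissible and representable.

**The feature $\mathbf o_i$.** Apply Lemma 10 on $I=\{i:i\ge4\}$, with query $\mathbf q_i/H(i)$, window $W_1$ in channel 1, and window $W_2$ in channel 2.

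For $i\in B_m$, the first window carries positions $n_{m-1},\dots,i$ of $T$, and the second carries positions $1,\dots,n_{m-1}-1$. Together they carry every position in $[i]$ exactly once. So the average in Lemma 10 is $\mathbf o_i$, and (2) holds with $\bar\gamma=\gamma/H$.

In either channel, every $j\le i$ carries some position $t\le i$ of $T$. Its score is therefore at most $M_i$, which gives (3). Lemma 2(3) handles the positions $i<4$.

**The feature $\mathbf o_{r(i)}$.** Outside the replay segments this equals $\mathbf o_i$. On $I=\bigcup_mR_m$, apply Lemma 10 to channel 2 alone, with window $W_3$ and query

$$\lambda(i)\,\mathbf q_{r(i)},\qquad\text{where }\lambda=\frac{\pi}{4H^2}.$$

The window carries exactly the positions $1,\dots,r(i)$ of $T$, so the average is $\mathbf o_{r(i)}$. Every score has absolute value at most $\pi(i)/4$, and $\pi(i)\le\pi(j)$ for $j\le i$. This gives (3).

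Inside the window, the gap is at least $\lambda(i)\gamma(r(i))$. In setting (b), this is at least the tolerance $\lambda(i)\gamma(i)$. In setting (a), by (1), it is at least a constant multiple of $\pi(i)\,i^{-\kappa/2}$, and hence of $i^{-\kappa}$. So (2) holds in both settings.

Thus $\mathbf o_i$ and $\mathbf o_{r(i)}$ are representable. Lemma 5 handles the residual connections and the FFN, which completes the induction.

Finally, $\mathbf y_i=\mathbf h^{(L)}_i$ is admissible and representable, so it is approximable by Lemma 6. Approximate each coordinate within $\epsilon/d$, and run the resulting $d$ simulators in disjoint coordinates. ∎

The simulator's depth, width and parameters depend on $T$, $\epsilon$ and the setting, but not on the input length. We have not tried to minimize them.

## 6 Some Applications

**Unbounded generation.** The simulator emits one output per position, and its earlier activations never change. It can therefore replace $T$ in a chain of thought of any length.

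**Corollary 13.** In either part of Theorem 12, the simulator can be chosen as follows.

1. If the outputs of $T$ lie in a finite set of symbol embeddings, the simulator reproduces them exactly. The two decoders then generate the same infinite continuation of every prompt.
2. Suppose the next symbol is sampled from $\mathrm{softmax}(\mathbf U\mathbf y_i)$ for a fixed matrix $\mathbf U$, and let $\epsilon_0>0$. For every prompt, the two distributions on infinite continuations are within $\epsilon_0$ in total variation.

*Proof.* For part 1, take $\epsilon$ to be a small constant. Each output coordinate of $T$ has finitely many possible values, and an FFN can map a neighborhood of each value to that value.

For part 2, take $\epsilon(i)=c/i^2$. On a common prefix of length $i$, the next-symbol distributions differ by $O(c/i^2)$. Couple them optimally at each step. The probability that they ever disagree is $O(c\sum_i i^{-2})$, which is at most $\epsilon_0$ for small $c$. ∎

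**Rational decoders.** For rational AHATs, the bound can be stated without reference to the gap.

**Corollary 14.** Suppose an AHAT decoder has rational parameters, and $\mathrm{PE}(i)$ is rational with $\mathrm{poly}(i)$ bits. Then it is $2^{-i}$-approximated by an SMAT decoder whose PE has magnitude at most $2^{\mathrm{poly}(i)}$.

*Proof.* Let $N$ be $i!$ times the product of the denominators of the parameters and of $\mathrm{PE}(1),\dots,\mathrm{PE}(i)$. Then $N\le2^{\mathrm{poly}(i)}$. Hard attention divides only by integers in $[i]$. By induction on layers, all activations and scores at positions up to $i$ have a common denominator $N^{O(L)}$. So we may take $\gamma(i)=N^{-O(L)}$ in Theorem 12b. ∎

This growth cannot be reduced to a polynomial, even by a simulator that knows the length.

**Proposition 15.** There is an AHAT decoder $T$ as in Corollary 14, with a bounded PE, for which the following holds. Consider any future-masked softmax transformer with fixed parameters that $\frac14$-approximates $T$, allowing its PE and temperature to depend on both position and length. For every sufficiently large power of two $n$, it uses a PE entry or an inverse temperature of magnitude greater than $2^{n/\log^3n}$ on inputs of length $2n$.

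*Proof.* See Appendix B. ∎

## 7 Conclusion

Soft attention does not need the input length to simulate a hard-attention decoder. For bounded PEs and inverse polynomial gaps, the temperature bound of Yang et al. holds position by position. With growing PEs, ordinary softmax suffices for every gap. This answers the question of Svete et al. positively for decoders in the real-valued model.

Both simulations enlarge the network and add PE coordinates. Proposition 11 shows that some change is unavoidable, but we do not know whether new PE coordinates are needed in part (a). For a constant gap, part (a) gives inverse temperature $i^\kappa\log(i+2)$ for every $\kappa>0$, and we leave open whether $O(\log i)$ suffices.

## Appendix A: Approximation Bounds

### A.1 Exact Features (Proof of Lemma 2)

(1) Several simulators can run one after another on disjoint coordinates, because they share a temperature function. Each listed operation then writes its result into a fresh coordinate. An FFN computes affine maps using $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$.

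(2) Let $g$ be exact, let $G\ge|g|$ be admissible and positional, and let $b$ be a positional bit. Then $(1-b)G$ is exact, and

$$bg=\mathrm{ReLU}(g-(1-b)G)-\mathrm{ReLU}(-g-(1-b)G).$$

(3) Fix $t\le n$ and a symbol $\mathtt s$. Uniform attention with values $\mathbb I[j=t]\,\mathbb I[w_j=\mathtt s]$ gives $\mathbb I[w_t=\mathtt s]/n$ at position $n$. By part 2, the indicator of "$i=n$ and $w_t=\mathtt s$" is exact. A ReLU computes conjunctions of these indicators, so the indicator of "$w_1\cdots w_i=u$" is exact for each fixed string $u$. A finite linear combination of these makes the required correction.

(4) For $i\ge2$, give position $1$ the score $g_i+\log(i-1)/\beta(i)$ and the value $1$. Give all other positions score and value $0$. The output is $\sigma(\beta(i)g_i)$. Part 3 handles $i=1$. ∎

### A.2 Table Lookup (Proof of Lemma 4)

In setting (a), choose an integer $D$ with $2/D\le\kappa$. In setting (b), take $D=1$. List the dyadic points of $[0,1)^D$ as $\mathbf z_1,\mathbf z_2,\dots$, so that for every $s$ the first $2^{sD}$ points form the grid of spacing $2^{-s}$. For distinct $t,j\le i$,

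$$\|\mathbf z_t-\mathbf z_j\|_2^2\ge\tfrac14i^{-2/D}.$$

(1) For $F\in\mathcal F$, put $\Lambda(i)=4i^{2/D}\log F(i)$. Then $\Lambda/\beta$ is admissible. Expanding the square shows that a simulator can use the logits

$$-\Lambda(i)\,\|\mathbf z_{r(i)}-\mathbf z_j\|_2^2.$$

The logit is $0$ at $j=r(i)$ and at most $-\log F(i)$ elsewhere. So the other positions have total weight at most $i/F(i)$. Since $v$ is moderate, a suitable $F$ makes the error smaller than any given tolerance.

(2) Take $r(i)=i$. For $i\ge2$, replace the logit of position $1$ by $-\beta(i)g_i$, and its value by $0$. Positions outside $\{1,i\}$ still have total weight at most $i/F(i)$. Conditional on $\{1,i\}$, position $i$ has weight $\sigma(\beta(i)g_i)$.

(3) Since $a\le1$, it suffices to treat exact $f$. The positional feature $g=\sigma^{-1}(a/2)/\beta$ is admissible, because $|\sigma^{-1}(a/2)|\le\log(2/a)$. Apply part 2 with $v=2f$. ∎

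### A.3 Products (Proof of Lemma 5)

By definition, multiplication by a constant or by a member of $\mathcal F$ preserves representability. If $p$ is positional and $|p|\le F\in\mathcal F$, then $p/F$ is exact. Closure under ReLU follows from $\mathrm{ReLU}(Sg)=S\,\mathrm{ReLU}(g)$ and the fact that ReLU is $1$-Lipschitz. For sums, write

$$S_1g_1+S_2g_2=S_1S_2\,(g_1/S_2+g_2/S_1).$$

The expression in parentheses is approximable by Lemma 4(3).

For products, it suffices to treat squares. Representable features are moderate, so it further suffices to square an exact feature $g$. Let $|g|\le G\in\mathcal F$, and let $\eta$ be a tolerance. By Lemma 4(3), there is an exact $\hat g$ such that $z=\beta\hat g$ satisfies $|z-\eta g|\le\eta^2$.

The features $\sigma(1\pm z)=\sigma(\beta(1/\beta\pm\hat g))$ are exact. Since $\sigma''(1)\ne0$ and the fourth derivative of $\sigma$ is bounded,

$$\frac{\sigma(1+z)+\sigma(1-z)-2\sigma(1)}{\sigma''(1)\,\eta^2}=\frac{z^2+O(z^4)}{\eta^2}=g^2+O(\eta G^4),$$

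with an absolute implied constant. The left side is an exact feature times $\eta^{-2}\in\mathcal F$. As $\eta$ is arbitrary, $g^2$ is representable. ∎

### A.4 Restoring the Scale (Proof of Lemma 6)

It suffices to show that $f=Sg$ is approximable whenever $g$ is exact, $S\in\mathcal F$, and $f$ is admissible.

**Setting (b).** Let $\eta\le1/S$ be a tolerance. By Lemma 4(3), there is an exact $z$ with $|z-\eta f|\le\eta^2$. By Lemma 4(2), the feature

$$\frac4\eta\sigma(z)-\frac2\eta=\frac{z+O(|z|^3)}\eta=f+O\bigl(\eta\,(1+|f|)^3\bigr)$$

is approximable. As $\eta$ can be arbitrarily small, so is $f$.

**Setting (a).** Put $\theta=\min(\kappa,1)/4$. We first obtain a rough estimate from a table.

**Lemma 16.** In setting (a), let $f,b$ be features with $|f|\le1$ and $b\ge i^{3\theta}$. If $b/\beta$ and $bf/\beta$ are approximable, then some exact $y$ satisfies $|y-f|\le2i^{-\theta}$ for all sufficiently large $i$.

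*Proof.* Let $u_j=2z_j-1$, where $z_j$ is the sequence of Appendix A.2 for $D=1$. Every point of $[-1,1]$ is within $4/i$ of some $u_j$ with $j\le i$. By hypothesis, a simulator can realize the logits

$$2b_if_iu_j-b_iu_j^2=b_if_i^2-b_i(u_j-f_i)^2$$

with error at most $1$. For large $i$, the positions with $|u_j-f_i|\ge i^{-\theta}$ have total weight at most

$$i\exp\bigl(2-b_i(i^{-2\theta}-16/i^2)\bigr)\le i\exp(2-i^\theta/2).$$

Let $y$ be the attention output with values $u_j$. ∎

Next we show how to amplify by a small factor. Suppose that $|f|\le1$, that $a$ is positional with $1\le a\le i^\theta$, and that $f/a$ is approximable. We claim that $f$ is approximable.

Take $b=i^{3\theta}$. Since $ab/\beta\le1$, Lemma 4(3) shows that $bf/\beta=(ab/\beta)(f/a)$ is approximable. Lemma 16 gives an exact $y$ with $f-y=O(i^{-\theta})$.

For any exact $y$, the feature

$$(f-y)/\beta=(a/\beta)(f/a)-y/\beta$$

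is approximable. By Lemma 2(4) and the identity $\tanh z=2\sigma(2z)-1$, so is $y+\tanh(f-y)$. Also $|z-\tanh z|\le|z|^3/3$. Hence an exact estimate with error $O(i^{-c})$ yields one with error $O(i^{-3c})$. Finitely many repetitions reach any given tolerance for large $i$, which proves the claim.

Now let $f=Sg$ be bounded. Dividing by a constant, assume $|f|\le1$. Choose an integer $N\ge1$ with $S(i)\le i^{N\theta}$ for all $i\ge2$. Put $a(i)=S(i)^{1/N}$ for $i\ge2$, and $a(1)=1$. Then $f/a^N$ is exact by Lemma 2(3). Apply the claim successively to $f/a^{N-1},\dots,f/a,f$. ∎

### A.5 Reciprocals (Proof of Lemma 7)

**Setting (b).** Let $\varphi(j)$ be either $j$ or $1/j$, and suppose that $\varphi(t)$ is representable. For $F\in\mathcal F$, put $\Lambda=i^4\log F$. By Lemmas 5 and 6, a simulator can realize the logits

$$\Lambda(i)\bigl(2\varphi(t_i)\varphi(j)-\varphi(j)^2\bigr)$$

with error at most $1$. Distinct values of $\varphi$ on $[i]$ differ by at least $i^{-2}$. So the positions $j\ne t_i$ have total weight at most $e^2i/F(i)$. With the values $1/\varphi(j)$ and a suitable $F$, the output is within any given tolerance of $1/\varphi(t)$.

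**Setting (a).** Both $t/i$ and $1/t$ lie in $[1/i,1]$. So it suffices to invert a representable feature $y$ in that range. Let $\theta$ be as in Appendix A.4, and put $\rho=i^{\theta/2}$ and $J=\lceil2/\theta\rceil$. Define the representable features

$$\mu=1+\sum_{s=0}^J\rho^s\,\mathrm{ReLU}(1-\rho^sy),\qquad p=4\rho\mu y.$$

We claim that $1\le p\le4(J+2)\rho$. For the upper bound, each term $\rho^sy\,\mathrm{ReLU}(1-\rho^sy)$ is at most $\frac14$. The lower bound is immediate if $y>\frac12$. Otherwise, take the largest $s\le J$ with $\rho^sy\le\frac12$. Since $\rho^Jy\ge1$, we have $s<J$, and so $\rho^sy>1/(2\rho)$. The corresponding term of $\mu y$ is at least $1/(4\rho)$.

Apply Lemma 16 with $f=1/p$ and $b=i^{3\theta}p$. Both $b/\beta$ and $bf/\beta=i^{3\theta}/\beta$ are bounded and representable, so they are approximable by Lemma 6. We obtain an exact $z$ such that $\xi=1-pz=O(i^{-\theta/2})$. For every fixed $N$, the feature

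$$4\rho\mu z\,(1+\xi+\dots+\xi^{N-1})=\frac{1-\xi^N}y$$

is representable and is within $O(i^{1-N\theta/2})$ of $1/y$. As $N$ is arbitrary, $1/y$ is representable. ∎

## Appendix B: Proof of Proposition 15

We use two classical facts (Muroga, 1971). There are at least $2^{n(n-1)/2}$ linear threshold functions on $\{0,1\}^n$. Each can be realized with integer weights and an integer threshold of magnitude $2^{O(n\log n)}$.

Let $s=\lfloor\log n\rfloor$ and $R=2^{n/\log^3n}$. Call a future-masked softmax transformer on binary inputs of length $2n$ *small* if its depth, dimensions and parameter magnitudes are at most $s$, and its PE entries and inverse temperatures have magnitude at most $R$. After padding with zeros, each small transformer is described by $O(sn)$ real numbers. Its activations are bounded by $U=Rs^{O(s)}$.

Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. So if the describing numbers change by at most $\xi$, and the inputs of a layer change by at most $\zeta$, then its outputs change by at most $U^{O(1)}(\xi+\zeta)$. Rounding the describing numbers to a grid of spacing $U^{-O(s)}$ therefore changes every final output by less than $\frac14$. The number of rounded descriptions is

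$$U^{O(s^2n)}=2^{O(n^2/\log n)}.$$

Say that a transformer *computes* $f\colon\{0,1\}^n\to\{0,1\}$ if, on every input $0^nu$, its first output coordinate at position $2n$ is within $\frac14$ of $f(u)$. For a small transformer, the rounded description determines $f$. Hence, for every sufficiently large power of two $n$, some threshold function $f_n$ is computed by no small transformer. Write

$$f_n(u)=\mathbb I\Bigl[\,\sum_{j=1}^np_{n+j}u_j>t_{2n}\Bigr],$$

where equality never occurs, and the coefficients are rationals in $[-1,1]$ with $O(n\log n)$ bits. The index ranges for different $n$ are disjoint. Set all remaining $p_i$ and $t_i$ to zero.

Let the PE of $T$ contain $p_i$, $t_i/i$ and $\mathbb I[i=1]$. An FFN computes

$$w_ip_i=\mathrm{ReLU}(p_i+w_i-1)-\mathrm{ReLU}(-p_i+w_i-1).$$

Uniform attention and a subtraction then give $z_i=\bigl(\sum_{j\le i}w_jp_j-t_i\bigr)/i$. A last layer uses scores $z_i\,\mathbb I[j=1]$ and values $\mathbb I[j=1]$, and writes to the first coordinate. On input $0^nu$, its output at position $2n$ is exactly $f_n(u)$.

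Any transformer that $\frac14$-approximates $T$ therefore computes $f_n$, and is not small. Its depth, dimensions and parameter magnitudes are fixed, so they are eventually at most $s$. Thus a PE entry or an inverse temperature must exceed $R$ in magnitude. ∎
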